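\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Version Age of Information with Random-Walk Contact Mobility on Bounded-Degree Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network is considered in which $n$ mobile nodes track a source that pushes updates to them. The nodes perform independent random walks on a connected graph, called the map, and share their versions only when they are at the same location. We ask whether such contacts can be replaced by Poisson gossip links when computing the Version Age-of-Information (VAoI). For a fixed maximum degree $D$ and a fixed number $\rho$ of nodes per location, we compare the mobile network with a static gossip network on the same map. If $\rho$ is at least an absolute constant times $\ln D$, the two ages agree within constant factors at every location of every map. At any fixed $\rho>0$, they agree within a factor $e^{\mathcal{O}(\sqrt{\ln n})}$. This factor is attained on balanced trees whenever $\rho$ is below an explicit level asymptotic to $\frac12\ln D$: with unit rates, gossip has age $\Theta(\ln n)$ there, while the mobile network has average age $e^{\Theta(\sqrt{\ln n})}$. Thus, Poisson links always predict the polynomial exponent of the age, and the density needed for them to predict its order on all maps is $\Theta(\ln D)$. Finally, we apply these results to the trade-off between age and mobility cost.
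\end{abstract}

\section{Introduction}

Vehicles, drones and mobile sensors often learn about a changing source from other devices that they pass. Their freshness can be measured by the Age-of-Information \cite{kaul}, or by the Version Age-of-Information (VAoI) \cite{yates}, which counts the versions that a node has missed. For static networks with Poisson gossip links, VAoI is well understood. It is logarithmic on the complete graph \cite{yates}, and on bounded-degree graphs its order is determined by the growth of balls \cite{mm}.

Mobility has been added to this theory through position exchanges \cite{su} and through a moving drone \cite{drone}. Hasan and Arafa \cite{ha} introduced \emph{contact mobility}, in which two nodes that meet both keep the fresher version. They let each pair meet according to an independent Poisson process, observe that contacts then act as extra gossip links, and derive age scalings and a cost trade-off. The meetings of nodes that move through space, however, are dependent. Moreover, a node takes its information with it when it leaves a place, whereas a static node keeps it there.

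In this paper, we ask: \emph{when contacts are produced by actual motion, does the network still behave like a Poisson gossip network?} We answer this for random walks on arbitrary connected maps of bounded degree, at fixed node density. Above a density that depends only on the degree, the answer is yes, up to constant factors. At low density it can be no, and the worst possible loss is $e^{\Theta(\sqrt{\ln n})}$.

Earlier work on spreading among random walkers mostly concerns particular geometries. Kesten and Sidoravicius \cite{ks} proved linear growth on $\mathbb{Z}^d$, and broadcast times on grids are known up to polylogarithmic factors \cite{pppu,lam}. On general graphs, \cite{dns} bounds the broadcast time by the meeting time of two walks times a logarithm, a bound that is at least linear in $n$ in our setting. The closest comparison with gossip is in \cite{gms}: walkers match push gossip on regular graphs of at least logarithmic degree, provided that the \emph{vertices also store} the message. Sparse graphs with such storage are treated in \cite{gss}. Our locations store nothing, and this is the main difficulty.

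Our tree example is motivated by the frog model, in which uninformed particles do not move. There, a density transition and the scale $e^{\Theta(\sqrt{\ln n})}$ were found for the cover time of trees \cite{hermon,hjj}. Here all nodes move, and both upper bounds hold on every bounded-degree map.

\section{System Model}

The map is a connected graph $G=(V,E)$ with $N\ge2$ locations and degrees at most $D\geq 2$. Let $\B(x,r)$ be the set of locations within graph distance $r$ of $x$. There are $n=\lceil\rho N\rceil$ nodes, where $\rho>0$ is the \emph{density}. Each node, independently of the others, crosses each edge at its current location at rate $\mu$. In steady state the nodes are independent and uniform on $V$.

The source does not move. It generates versions as a Poisson process of rate $\lambda_e$, and pushes its current version to each node as a Poisson process of rate $\lambda/n$. These processes and the motions are independent. Nodes at the same location instantly adopt the freshest version among them, and there are no other links. We assume throughout that $0<\lambda\le\mu N$.

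Let $\Delta_i(t)$ be the number of versions by which node $i$ lags the source, and let $X_i(t)$ be its location. The steady-state age at location $x$ is
\begin{equation}
\tilde v(x)=\E[\Delta_1(t)\mid X_1(t)=x].
\end{equation}
The average age of a node is $\tilde v=N^{-1}\sum_x\tilde v(x)$.

The \emph{Poisson model} of this network has one static node at each location. It gossips to each neighbor at rate $\mu$ and receives pushes at rate $\lambda/N$. We denote its average version age at $x$ by $\bar v(x)$.

Unless they are called absolute, constants depend on $\rho$ and $D$. They never depend on the map, the location or the rates.

\section{Time-Reversal Framework \& Main Results}

Place node $1$ at $x$ and the other nodes in steady state. Give node $1$ a message at time $0$, and let it spread by contacts. Let $I_t$ be the set of informed nodes at time $t$, and let $T$ be the first time at which an informed node receives a push. The following is the mobile form of the first-passage representation in \cite{mm}.

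\begin{proposition}\label{prop}
We have $\tilde v(x)=\lambda_e\E T$. For every $t>0$ and every random time $\sigma$ that does not depend on the pushes,
\begin{equation}\label{eq:dual}
t\Big(1-\frac{\lambda t}{n}\E|I_t|\Big)\le \E T\le \E\Big[\sigma+\frac{n}{\lambda|I_\sigma|}\Big].
\end{equation}
\end{proposition}

\begin{proof}
Node $1$ holds the version of the latest push from which a time-ordered chain of contacts leads to it. The walks are reversible and contacts are symmetric, so the time since that push has the law of $T$. The source generates versions independently of this time. Finally, given the motions, $T$ has the nondecreasing hazard rate $\lambda|I_t|/n$, which gives \eqref{eq:dual}.
\end{proof}

Define the time scale
\begin{equation}
\theta(x)=\min\{t>0:\ \lambda t\,|\B(x,\mu t)|\ge N\}.
\end{equation}
As in \cite{mm}, $\bar v(x)=\Theta(\lambda_e\theta(x))$. We include a short proof that is uniform in the rates. Our first result holds at every density.

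\begin{theorem}\label{thm:all}
For every $D\ge2$ and $\rho>0$ there are $c,C>0$ such that, at every location $x$ of every map with degrees at most $D$,
\begin{equation}
c\,\bar v(x)\le\tilde v(x)\le C e^{10\sqrt{\ln N}}\,\bar v(x).
\end{equation}
\end{theorem}

The loss disappears at a density that does not grow with the map.

\begin{theorem}\label{thm:dense}
There is an absolute constant $C_0$ such that, if $\rho\ge C_0\ln D$, then at every location $x$ of every map with degrees at most $D$,
\begin{equation}
\tilde v(x)=\Theta(\bar v(x))=\Theta(\lambda_e\theta(x)).
\end{equation}
\end{theorem}

Both theorems are sharp up to the constants $10$ and $C_0$.

\begin{theorem}\label{thm:tree}
Let $D\ge3$ and $\mu=\lambda$, and suppose that
\begin{equation}\label{eq:low}
(1+\rho)e^{\rho}<\frac{D}{2\sqrt{D-1}}.
\end{equation}
On the balanced $(D-1)$-ary tree, $\bar v(x)=\Theta(\frac{\lambda_e}{\lambda}\ln N)$ at every location, whereas, as $N\to\infty$,
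\begin{equation}
\tilde v=\frac{\lambda_e}{\lambda}\,e^{\Theta(\sqrt{\ln N})}.
\end{equation}
\end{theorem}

The three theorems are proved in the Appendix.

\section{Age Scaling with Random-Walk Mobility}

Let $\mu=\lambda$. Put $r(x)=\min\{r>0: r|\B(x,r)|\ge N\}$, and let $\bar r$ be its average over $V$. For $\rho\ge C_0\ln D$, Theorem~\ref{thm:dense} gives $\tilde v=\Theta(\lambda_e\bar r/\lambda)$. With fixed rates, this is $\Theta(\sqrt n)$ on a ring and $\Theta(n^{1/(d+1)})$ on a $d$-dimensional grid. It is $\Theta(\ln n)$ on bounded-degree expanders and balanced trees, the same order as in the full-mobility model of \cite{ha} with $f(n)=n$. At any fixed density, Theorem~\ref{thm:all} shows that a Poisson prediction $n^{\gamma+o(1)}$ has the correct exponent $\gamma$.

\subsection{Moving Nodes vs.~Poisson Links}

Let $\rho^*(D)$ be the smallest level above which $\tilde v(x)/\bar v(x)$ stays bounded over all maps with degrees at most $D$. Theorems~\ref{thm:dense} and \ref{thm:tree} give, as $D\to\infty$,
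\begin{equation}
\big(\tfrac12-o(1)\big)\ln D\le\rho^*(D)\le C_0\ln D.
\end{equation}
We do not determine the behavior between these bounds.

The two regimes differ in whether locations retain information. At high density a location is rarely empty, so successive visitors keep a version there, and information can be relayed along any shortest path. At low density on a tree, informed nodes drift toward the leaves. A high vertex is supplied steadily only after much of the subtree below it is informed.

To prove Theorem~\ref{thm:all}, we show that every map has locations to which information keeps returning, and that a walk finds one in polylogarithmic time. These locations play the role of the leaves. We then join them by a hierarchy with $\mathcal{O}(\sqrt{\ln N})$ levels, each of which costs a constant factor in time.

\section{Mobility Cost Optimization}

Following \cite{ha}, let one parameter $\lambda=\mu$ set both the update rate and the mobility rate, and consider
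\begin{equation}
J_\alpha(\lambda)=\alpha\tilde v+(1-\alpha)\lambda,\qquad \alpha\in(0,1).
\end{equation}
Rescaling time gives $\tilde v=K_G/\lambda$ exactly, with $K_G$ independent of $\lambda$. As in \cite{ha}, the minimum is $J_\alpha^*=2\sqrt{\alpha(1-\alpha)K_G}$. For $\rho\ge C_0\ln D$, Theorem~\ref{thm:dense} therefore gives, on every map,
\begin{equation}
J^*_\alpha=\Theta\big(\sqrt{\alpha(1-\alpha)\lambda_e\bar r}\,\big).
\end{equation}
On a balanced tree with fixed $\alpha$ and $\lambda_e$, this is $\Theta(\sqrt{\ln n})$. Under \eqref{eq:low}, the optimal cost on the same tree is $e^{\Theta(\sqrt{\ln n})}$. Thus, a constant factor more nodes can achieve what no polylogarithmic increase of the rates can.

\section{Conclusion}

We compared random-walk contact mobility with Poisson gossip on bounded-degree maps at fixed density. A density of order $\ln D$ is sufficient for the two ages to have the same order on every map, and it is also necessary. At low density, the worst-case ratio is $e^{\Theta(\sqrt{\ln n})}$. The exact threshold, and maps with unbounded degrees, remain open.

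\section*{Appendix}

We choose the time unit so that $\mu=1$. Fix $x$ and write $\theta=\theta(x)$, $R=\min\{\lfloor\theta\rfloor,\diam G\}$ and $b=|\B(x,R)|$. Then
\begin{equation}\label{eq:theta}
1\le R\le\theta,\qquad 1/\lambda\le N/(\lambda b)\le\theta .
\end{equation}
Since $\E T\le n/\lambda\le n\theta$, we may assume in the upper bounds that $N$ is large in terms of $\rho$ and $D$.

Let $p_t(y,z)=p_t(z,y)$ be the transition function of one walk. Let $\m$ be $N$ times the law of a stationary trajectory. We call $\m(S)$ the \emph{mass} of a set $S$ of trajectories. A \emph{cloud of density $\eta$} is a Poisson process of trajectories with intensity $\eta\m$. For clouds we use the Mecke formula, the Harris inequality and the Margulis--Russo formula \cite{lp}.

A \emph{journey} follows one node at a time, changes node only at a common location, and never returns to a node that it has left. A node is informed exactly when a journey leads to it from node $1$.

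\subsection{Preliminary Estimates and the Lower Bound}

\begin{lemma}\label{lem:heat}
We have $p_t(y,z)\le\max\{2/N,2/\sqrt t\}$. Given $M\le N^2$ space-time points with distinct integer times, the trajectories through at least one of them have mass at least $c\sqrt M$, with $c$ absolute.
\end{lemma}

\begin{proof}
The largest entry $q$ of $p_t$ is a diagonal entry $p_t(y,y)$. Suppose $q>2/N$, and put $f=p_t(y,\cdot)$. Fewer than $2/q$ vertices have $f>q/2$, so $f$ drops by $q/2$ along a path with at most $2/q$ edges. Its Dirichlet energy is thus at least $q^3/8$. By the spectral theorem and $ue^{-ut}\le1/(et)$, this energy is at most $q/(et)$. Hence $q\le2/\sqrt t$.

Let $Z$ count the given points on a trajectory. Then $\int Z\,d\m=M$, and the first claim gives $\int Z^2d\m\le CM^{3/2}$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\tilde v(x)\ge c\lambda_e\theta$ and $c\lambda_e\theta\le\bar v(x)\le4\lambda_e\theta$.
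\end{lemma}

\begin{proof}
Put $\bar\rho=n/N$. Trace each informed node back through the nodes that first informed it. This gives a journey whose handovers occur at time $0$, at a jump of the carrier, or at the arrival of the new carrier. The mean number of available new nodes is at most $\bar\rho$ in the first two cases, and arrivals have rate at most $D\bar\rho$. The nodes of a journey are distinct, hence independent, so these factors multiply in the expected number of journeys. A carrier jumps at rate at most $D$, and each jump multiplies $e^{\dist(x,\cdot)}$ by at most $e$. Therefore
\[
\E\sum_{i\in I_t}e^{\dist(x,X_i(t))}\le(1+\bar\rho)e^{\kappa t},
\]
where $\kappa=D((1+\bar\rho)e+\bar\rho)$. Counting the nodes inside and outside $\B(x,\kappa t)$ separately gives $\E|I_t|\le C|\B(x,\kappa t)|$. Also, $\lambda\theta|\B(x,\theta/2)|<2N$. Taking $t=c'\theta$ with $c'$ small in \eqref{eq:dual} yields $\E T\ge t/2$.

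Proposition~\ref{prop} holds in the Poisson model with $n=N$. So does the preceding argument, with $\kappa=eD$. In that model each vertex of $\B(x,R)$ is reached in mean time at most $R$, so half of them are reached in mean time at most $2R$. Now \eqref{eq:dual} and \eqref{eq:theta} give the upper bound.
\end{proof}

This proves the lower bounds in Theorems~\ref{thm:all} and \ref{thm:dense}.

\subsection{Arbitrary Maps with Any Density}

We prove the upper bound in Theorem~\ref{thm:all}. Put
\begin{gather*}
H=e^{\sqrt{\ln N}},\quad k=\lceil\log_2(4N)\rceil,\quad s=k^{12},\\
B=k^{80},\quad K=30k^2,\quad \tau=12k^2B+1 .
\end{gather*}
Slot $j$ is the interval $[jB,(j+1)B)$, and we use only $j\le N^2$. In this subsection, \emph{w.h.p.} means with probability $1-N^{-\omega(1)}$, uniformly. We intersect only polynomially many such events.

\smallskip\noindent\emph{Step 1: Independent clouds.}
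We use the soft local time coupling \cite[Sec.~4]{pt}. Independent points of $V$ with laws $g_1,\dots,g_{n'}$ can be coupled with a unit-rate Poisson process on $V\times\mathbb{R}_+$ so that they include the locations, with multiplicity, of all its points below the function $\sum_i\xi_ig_i$. Here the $\xi_i$ are independent unit exponentials.

Split the nodes other than node $1$ into $K+1$ populations of size $n'=\lfloor(n-1)/(K+1)\rfloor$. For slot $j\ge1$, use population $j \bmod (K+1)$. Conditionally on its past up to time $(j-1)B$, apply the coupling to its positions at time $jB$. Keep the Poisson points below height $n'/(2N)$, and follow them for $K$ slots.

Here $g_i(y)=p_B(X_i((j-1)B),y)$. Unconditionally, these variables are independent, have mean $1/N$, and are at most $2/\sqrt B$. With $u=\sqrt B/4$, we get
\[
\E e^{-u\sum_i\xi_ig_i(y)}\le e^{-2un'/(3N)}.
\]
Thus the sum falls below $n'/(2N)$ with probability at most $e^{-un'/(6N)}$. So w.h.p.\ all kept points are real nodes. Otherwise we supply fictitious ones.

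We may therefore work with independent clouds, one for each slot, each alive for $K$ slots. Split the cloud of each slot into $k^3$ \emph{groups} of three independent clouds, all of the same density $\eta=\Theta(k^{-5})$.

\smallskip\noindent\emph{Step 2: Locations that retain information.}

\begin{lemma}\label{lem:anchor}
There is a set $A\subseteq V$ of \emph{anchors} with these properties.
\begin{enumerate}
\item[(i)] From any location, a walk visits $A$ by time $2kB$ with probability at least $1/4$.
\item[(ii)] Start an informed walk at $z\in A$ at time $0$, together with two independent clouds of density $\eta$. With probability at least $1/(32k)$, the location $z$ holds an informed node at $7k\sqrt B$ or more integer times in $[B,6kB]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start an informed walk at $z$ together with one cloud. Let $\omega_r$ be the set of locations that hold an informed node at time $r$. Define
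\[
f_r=\sum_{y\in\omega_r}p_r(z,y),\qquad Y=\sum_{B/2\le r\le3kB}f_r ,
\]
with $r$ an integer. Put $Y_0=B/(16k^2s)$. We call $z$ an anchor if $\P(Y\ge Y_0)\ge1/(16k)$.

For (ii), condition on $\omega$ with $Y\ge Y_0$. Let $\chi_r$ indicate that some node of the second cloud is in $\omega_r$ at time $r$ and at $z$ at time $2r$. Then $\E\chi_r\ge\eta f_r/2$ and $\operatorname{Cov}(\chi_r,\chi_{r'})\le\eta\, p_{2|r-r'|}(z,z)$. So $\sum_r\chi_r$ has mean at least $\eta Y_0/2=\Theta(k^{61})$. By Lemma~\ref{lem:heat}, its variance is $\mathcal{O}(\eta(kB)^{3/2})=\mathcal{O}(k^{117})$. Chebyshev's inequality proves (ii).

For (i), take a walk from the given location and one cloud. Choose $k+1$ \emph{phases}, each consisting of $s$ consecutive integer times. The first starts at $0$, and the gaps between starting times are independent and uniform on the integers in $[B,2B)$.

Each word in $\{0,1\}^k$ defines a route that begins with the walk. In phase $j\le k$, at the first time its carrier has company, the route \emph{branches}. It stays with the carrier or changes to the companion of least label, according to letter $j$. Call a word \emph{isolated} if its route branches in all $k$ phases, and no route that splits from it shares its location at a time of a phase later than the split. Distinct isolated words are at distinct locations in phase $k+1$. Hence there are at most $N$ of them, and a uniform word is isolated with probability at most $1/4$.

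Let $\gamma$ be the route of a uniform word. Whenever it changes carrier, exchange the futures of the two nodes. By the strong Markov property, these exchanges preserve the joint law. Thus $\gamma$ is a random walk, and the remaining trajectories form an independent cloud. By Lemma~\ref{lem:heat}, $\gamma$ fails to branch in some phase with probability at most $ke^{-c\eta\sqrt s}\le1/4$.

With probability at least $1/2$, therefore, the following occurs at the first time $u$ of company in some phase. A journey that begins with a companion of $\gamma$ at time $u$, and uses only the remaining cloud, shares the location of $\gamma$ at a time of a later phase. Call this a \emph{return}.

We bound the returns with $\gamma(u)\notin A$. Sum over $u$ and over the companion by the Mecke formula. Given $\gamma$ and the companion, the absence of earlier company in the phase is a decreasing event of the cloud, and a return is an increasing event. By the Harris inequality, we may multiply their probabilities. After time $u$, the route and the companion are independent walks from $\gamma(u)$. Each offset $r$ from $u$ falls in a later phase with probability at most $ks/B$, and only $B/2\le r\le3kB$ can occur. Averaging over the futures, the return factor is at most
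\[
\E\min\{1,ksY/B\}\le1/(8k).
\]
The other factors sum to the mean number of companions at the first time of company. This is at most $1+\eta\le2$ per phase, because, given $\gamma$, the numbers of nodes first met at the different times are independent Poisson variables with means at most $\eta$.

So returns with $\gamma(u)\notin A$ have total probability at most $1/4$. With probability at least $1/4$, $\gamma$ visits $A$ in one of the first $k$ phases, which end before time $2kB$.
\end{proof}

\noindent\emph{Step 3: Passing information between anchors.}
Condition on the trajectory of node $1$. An anchor is \emph{charged} in slot $j$ if it holds an informed node at $\sqrt B$ or more integer times of that slot, when only node $1$ and the clouds of earlier slots are used. It is \emph{active} from the first such slot onward.

Suppose $z$ is charged in slot $j$, and consider one group of that slot. By Lemma~\ref{lem:heat}, with probability at least $1/2$ a node of its first cloud is at $z$ at one of the informed times. Apply Lemma~\ref{lem:anchor}(ii) to the first such node and the other two clouds. With probability at least $1/(64k)$ in total, the group charges $z$ in one of the next $K$ slots. The $k^3$ groups are independent. Thus, w.h.p., every active anchor is charged at least once in any $K$ consecutive slots.

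Let $h_w(U)$ be the probability that a walk from $w$ visits $U$ by time $\tau$. Call $U,U'\subseteq A$ \emph{linked} if $h_w(U)\ge H^{-2}$ and $h_w(U')\ge H^{-2}$ for some $w\in V$.

\begin{lemma}\label{lem:link}
Fix sets $U,U'$ linked through $w$, and a slot $j$. W.h.p., if all of $U$ is active in slot $j$, then within $H^5$ further slots an informed node visits $w$ and some anchor of $U'$ is active.
\end{lemma}

\begin{proof}
Every $K$ consecutive slots include one in which the charged part $U_1$ of $U$ satisfies $\sum_{z\in U_1}h_w(\{z\})\ge H^{-2}/K$. This property is determined by earlier clouds. In such a slot, pick an informed integer time $u_z$ for each $z\in U_1$.

By symmetry, a walk from $z$ visits $w$ within time $\tau+1$ with probability at least
\[
\frac1{\tau+1}\int_0^{\tau+1}p_u(w,z)\,du\ge\frac{e^{-D}h_w(\{z\})}{\tau+1}.
\]
With probability at least $e^{-D}H^{-2}$, it is then in $U'$ at an integer time within a further $\tau+1$. A trajectory passes through at most $B$ of the points $(z,u_z)$. So the trajectories that make such a trip have mass at least $H^{-4}k^{-C}$.

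In one group, take the first node of the first cloud to complete such a trip. The completion time is a stopping time, so Lemma~\ref{lem:anchor}(ii) applies with the other two clouds. All of this fits in their lifetime of $K$ slots. The slot therefore succeeds with conditional probability at least $H^{-4}k^{-C'}$. There are at least $H^5/(2K)$ such trials.
\end{proof}

\noindent\emph{Step 4: A hierarchy of anchors.}
A set of \emph{order $0$} is a single anchor. A set of \emph{order $i+1$} is the union of a set of order $i$ with any number of sets of order $i$ linked to it. Let $\nu_w$ be the law of the first anchor visited by a walk from $w$. The construction below is in the spirit of clustering algorithms for spanners \cite{bs}.

\begin{lemma}\label{lem:cluster}
For each $y\in V$ there is a set $U(y)$ of order at most $3\sqrt{\ln N}$ with $\nu_y(U(y))\ge1/H$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:anchor}(i), a walk visits $A$ by time $\tau-1$ except with probability $N^{-2}$. Hence
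\begin{equation}\label{eq:nu}
\nu_w(U)\ge1/H,\ \dist(w,w')\le1\ \Rightarrow\ h_{w'}(U)\ge H^{-2}.
\end{equation}
Also, the mean number of jumps before visiting $A$ is at most $8DkB$.

We build families $\mathcal{F}_i$ of disjoint sets of order $2i$, starting with all single anchors. We stop as soon as some member has $\nu_y(U)\ge1/H$. Otherwise, for each $w$ let
\[
\mathcal{F}_i(w)=\{U\in\mathcal{F}_i:\ 1/H\le\nu_w(U)<D/H\}.
\]
Its members are pairwise linked by \eqref{eq:nu}. Call it \emph{rich} if it has at least $H^{2/3}$ members.

The function $w\mapsto\nu_w(U)$ is harmonic outside $A$. It thus grows by a factor of at most $D$ at each jump before $A$ is reached. If a walk from $y$ first enters $A$ in $U\in\mathcal{F}_i$, it must therefore pass some $w$ with $U\in\mathcal{F}_i(w)$. If $\mathcal{F}_i(w)$ is not rich, a walk from $w$ ends in one of its members with probability at most $DH^{-1/3}$. Summing over the jumps, the members of $\mathcal{F}_i$ that lie in no rich family have total $\nu_y$-measure $\mathcal{O}(kBH^{-1/3})$. Discard them.

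Choose a maximal collection of rich families with no common members, and merge each into a set of order $2i+1$. By maximality, every other remaining member is linked to a merged set. Attach it to one. This gives $\mathcal{F}_{i+1}$, with $|\mathcal{F}_{i+1}|\le H^{-2/3}|\mathcal{F}_i|$.

After more than $\frac32\sqrt{\ln N}$ rounds the family would be empty, although only $o(1)$ of the measure $\nu_y$ would have been discarded. So we stop before then.
\end{proof}

\noindent\emph{Step 5: The age.}
By Lemma~\ref{lem:link}, once one anchor of a given set of order $i$ is active, the whole set is active within $R_i$ slots, where $R_0=0$ and $R_{i+1}=3R_i+2H^5$. For the sets $U(y)$, this is at most $3^{3\sqrt{\ln N}}H^5\le H^{8.3}$. By \eqref{eq:nu}, $U(y)$ and $U(y')$ are linked when $y$ and $y'$ are adjacent.

By Lemma~\ref{lem:anchor}(i), w.h.p.\ node $1$ is at an anchor at an integer time in at least $k^{17}$ of the first $k^{20}$ slots. In each of these, with conditional probability at least $\eta/(64k)$, a fresh node is present and charges that anchor by Lemma~\ref{lem:anchor}(ii). So w.h.p.\ some anchor $z_0$ is active by slot $2k^{20}$, with $\dist(x,z_0)\le k^{101}$. Note that $z_0\in U(z_0)$.

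Follow shortest paths from $z_0$. W.h.p., by time $H^9R$ the set $U(y)$ is active for every $y\in\B(x,R)$. Apply Lemma~\ref{lem:link} with $w=y$ and $U=U'=U(y)$. Each such $y$ is visited by an informed node in the next $H^5$ slots. W.h.p.\ no node visits more than $H^6$ locations in this period. Hence $|I_{2H^9R}|\ge b/H^6$ w.h.p. By \eqref{eq:dual} and \eqref{eq:theta},
\[
\E T\le2H^9R+\frac{nH^6}{\lambda b}+\frac{n}{\lambda}N^{-2}\le CH^{10}\theta .
\]
Together with Lemma~\ref{lem:lower}, this proves Theorem~\ref{thm:all}. \hfill$\square$

\subsection{Arbitrary Maps with $\rho\ge C_0\ln D$}

We prove the upper bound in Theorem~\ref{thm:dense}. We combine the contour method for oriented percolation \cite{durrett} with binary-tree witnesses, as used in \cite{rath}. In this subsection $c$ and $C$ are absolute. Put $\Lambda=(2D)^{40}$.

Condition on the trajectory of node $1$. Set $s_1=0$ and
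\begin{gather*}
\ell_a=\min\{\diam G,\ R+\dist(x,X_1(s_a))\},\\
t_a=16\ell_a,\qquad s_{a+1}=\Lambda(s_a+t_a).
\end{gather*}
We say that attempt $a$ \emph{reaches} $y\in\B(x,R)$ if $y$ holds an informed node at time $s_a+t_a+1$. We show that, for $q\le\lceil\log_2n\rceil$ and any targets $y_1,\dots,y_q\in\B(x,R)$,
\begin{equation}\label{eq:attempts}
\P(\text{no attempt $a\le q$ reaches $y_a$}\mid X_1)\le\Lambda^{-3q}.
\end{equation}

\smallskip\noindent\emph{Step 1: Relaying along a shortest path.}
Fix an attempt and its target $y$. Drop the index $a$, and measure time from $s_a$. Let $\pi:\mathbb{Z}\to V$ follow a shortest path from $\pi(0)$, the location of node $1$, to $\pi(i_1)=y$, where $0\le i_1\le\ell$. Beyond each end, let $\pi$ run back and forth along a shortest path of length $\lceil\ell/2\rceil$. Such a path starts at every vertex, since $\ell\le\diam G$. Then $[-10t,10t]$ is a union of at most $C$ intervals on which $\pi$ preserves distances.

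Choose $j_1\in\{t,t+1\}$ with the parity of $i_1$. A \emph{site} is a pair $(i,j)$ with $i+j$ even, $|i|\le10t$ and $0\le j\le j_1$. It is \emph{good} if nodes other than node $1$ meet these $2D+2$ requirements, and \emph{bad} otherwise:
\begin{itemize}
\item For each of the $2D$ consecutive closed intervals of length $1/D$ that cover $[j-1,j+1]$, some node stays at $\pi(i)$ throughout.
\item For each sign, some node jumps from $\pi(i)$ to $\pi(i\pm1)$ during $[j,j+1]$.
\end{itemize}
A path of good sites from $(0,0)$ to $(i_1,j_1)$, with steps $(\pm1,1)$, makes the attempt reach $y$.

Each requirement asks for a node in a set of trajectories of mass at least $1/3$. For staying, the mass is at least $1/e$. For jumping, the number of such jumps has integral $1$, and a first jump is followed by at most one more on average.

\smallskip\noindent\emph{Step 2: Witnesses of failure.}
Distances in $\mathbb{Z}^2$ are in the maximum norm. A \emph{dual path} has steps $(\pm1,\pm1)$, and each of its leftward steps starts within distance $2$ of a bad site. Put
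\[
L_k=\Lambda^{k^2},\quad S_k=L_k\Lambda^{-k/2},\quad \kappa_k=1-4\sum_{l=1}^k\Lambda^{-l/2}\ge\tfrac12 .
\]
A \emph{$k$-piece} is a dual path stopped on first reaching distance $L_k$ from its start. It is \emph{slow} if its rightward displacement is less than $\kappa_kL_k$.

For $k\geq1$, a slow $k$-piece contains two slow $(k-1)$-pieces whose starts are at least $S_k$ apart. To see this, cut it into consecutive $(k-1)$-pieces and a remainder, and suppose otherwise. Delete the remainder, and everything from the first slow piece through the last. The deleted displacements have total norm at most $S_k+2L_{k-1}\le2S_k$. The other pieces have total norm at least $L_k-2S_k$. So the rightward displacement is at least $\kappa_{k-1}(L_k-2S_k)-2S_k\ge\kappa_kL_k$, a contradiction.

A slow $0$-piece is a leftward step. By iteration, a slow $k$-piece yields a \emph{witness}: a binary tree whose $2^k$ leaves are bad sites, such that leaves that split at level $l$ are at least $S_l/2$ apart. For a given start, the number of possible witnesses is at most
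\[
25^{2^k}\prod_{l=1}^k(3L_l)^{4\cdot2^{k-l}}\le\Lambda^{C2^k}.
\]

Call a point \emph{clean} if, for every $k$ with $L_k\le2t$, no slow $k$-piece starts within distance $L_{k+2}$ of it. Consider a dual path from a clean point, whose largest distance from that point is $r\in[1,2t]$. Its rightward displacement is at least $r/4$. Indeed, if $r<L_1$, all its steps go right. If $L_{k+1}\le r<L_{k+2}$, cutting it into $k$-pieces gives displacement at least $r/2-3L_k/2$.

Suppose that $(0,-1)$ and $(i_1,j_1+1)$ are clean. Then $(0,0)$ is good. Take the sites reachable from it by upward paths of good sites, and draw around each the diamond with corners at offsets $(\pm1,0)$ and $(0,\pm1)$. Follow the outer boundary of their union counterclockwise from $(0,-1)$, stopping on reaching a diamond of row $j_1$. A leftward step is an upper side of a diamond, so the site across it is bad. We thus follow a dual path. It cannot close up, since its displacement is positive. Hence a good path joins $(0,0)$ to row $j_1$ at a position at least $t/4-1>i_1$.

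By the same argument downward, a good path joins a positive position in row $0$ to $(i_1,j_1)$. These two paths share a site, so the attempt reaches $y$. A failed attempt therefore has a witness of some level $k$ with $L_k\le2t$, drawn from a fixed list of at most $\Lambda^{C2^k}$ candidates.

\smallskip\noindent\emph{Step 3: The probability of a witness.}
Fix one candidate for each of the $q$ attempts, with $M$ leaves in all. Fix one requirement at each leaf, with trajectory sets $F_1,\dots,F_M$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\m\Big(\bigcup_uF_u\Big)\ge M^2\Big/\sum_{u,v}\frac{\m(F_u\cap F_v)}{\m(F_u)\m(F_v)}.
\end{equation}
Let the \emph{separation} $\delta$ of two leaves be the larger of their time difference and the graph distance between their locations. Their term in \eqref{eq:cs} is at most
\begin{equation}\label{eq:corr}
\min\{3,\ CD^3(\delta^{-1/2}+N^{-1})\}.
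\end{equation}
Indeed, the trajectories that visit a location during an interval of length $2$ have mass at most $1+2D$. This settles $\delta\le CD$. For larger $\delta$, use Lemma~\ref{lem:heat} if the time difference is at least $\delta/(8D)$. If it is smaller, the walk must make $\delta$ jumps where at most $\delta/8+2D$ are expected, which has probability at most $CD/\delta$.

An attempt has at most $(2t_a)^{1/40}$ leaves, and $t_a\le16N$. Thus $M\le N/D^3$ for large $N$, and the $N^{-1}$ terms sum to at most $CM$.

Within one witness, the leaves with separation less than $S_l/4$ from a given leaf lie in $C$ squares of side less than $S_l/2$, by the choice of $\pi$. There are thus at most $C2^l$ of them. Since $\sqrt{S_l}\ge(2D)^{10l}$, the remaining terms of \eqref{eq:corr} within a witness sum to at most $C$ per leaf.

Finally, the attempts before attempt $a$ have at most $s_a^{1/20}$ leaves in all. Each has separation at least $s_a/2$ from the leaves of attempt $a$. Since $s_a\ge\Lambda$ for $a\ge2$, these pairs also contribute at most $C$ per leaf.

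The union in \eqref{eq:cs} therefore has mass at least $cM$. The $n-1$ independent nodes all avoid it with probability at most $e^{-c\rho M}$. Summing over candidates and requirements bounds the left side of \eqref{eq:attempts} by
\[
\Big(\sum_{k\ge0}\big(\Lambda^Ce^{-c\rho}\big)^{2^k}\Big)^q .
\]
This proves \eqref{eq:attempts} for $\rho\ge C_0\ln D$.

\smallskip\noindent\emph{Step 4: The age.}
Call an attempt successful if it reaches at least half of $\B(x,R)$. Then at least $b/2$ nodes are informed. Averaging \eqref{eq:attempts} over independent uniform targets shows that, given $X_1$, the first $q$ attempts are all unsuccessful with probability at most $(2\Lambda^{-3})^q$.

Each $s_a$ is a stopping time for node $1$, so $\E\dist(x,X_1(s_a))\le D\,\E s_a$. By induction, $\E s_{a+1}\le\Lambda^{2a}R$. With $q=\lceil\log_2n\rceil$, \eqref{eq:dual} gives
\[
\E T\le\sum_{a\ge1}\Lambda^{2a}R\,(2\Lambda^{-3})^{a-1}+\frac{2n}{\lambda b}+\frac n\lambda2^{-q}.
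\]
By \eqref{eq:theta}, this is $\mathcal{O}(\theta)$. Together with Lemma~\ref{lem:lower}, this proves Theorem~\ref{thm:dense}. \hfill$\square$

\subsection{Balanced Trees with Low Density}

We prove Theorem~\ref{thm:tree}, with $\mu=\lambda=1$. Let $d=D-1$. The leaves have height $0$ and the root has height $h=\Theta(\ln N)$. Since $\theta(x)=\Theta(h)$ everywhere, Lemma~\ref{lem:lower} and Theorem~\ref{thm:all} give all the claims except the lower bound on $\tilde v$.

Choose $\eta>\rho$ that still satisfies \eqref{eq:low}, and put $a=(1+\eta)e^\eta/D$. Then $4da^2<1$. With probability $1-o(1)$, a cloud of density $\eta$ contains the $n-1$ other nodes. We bound the spread in that cloud.

\smallskip\noindent\emph{Step 1: Composing journeys.}
Consider a region $W\subset V$, a starting vertex in $W$, and an edge leaving $W$. Add a walk from the starting vertex to the cloud. Let $Q_W(dt)$ be the mean number of jumps along that edge, at times in $dt$, that end a journey which begins with the added walk and stays in $W$ until then. Counting all jumps along the edge gives
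\begin{equation}\label{eq:sat}
Q_W[0,t]\le(1+\eta)t .
\end{equation}

Now take regions $W_1,\dots,W_m$, where the exit edge of each leads to the starting vertex of the next. Count the $m$-tuples of jumps that are the successive exits of one journey through these regions. We claim that their mean measure, indexed by the last time, is at most $Q_{W_1}*\dots*Q_{W_m}$.

To prove this, fix which consecutive exits are made by the same node, and apply the Mecke formula to the exiting nodes. Cloud nodes cross a given edge at rate $\eta$. Given such a jump, the node's past and future are independent walks. In each region, either the entering node also makes the exit, or the journey connects the future of the entering node to the past of a new exiting node. Different stages use disjoint parts of these trajectories, which are independent by the Markov property. They also use disjoint sets of intermediate nodes. For increasing events of a Poisson process, the probability of disjoint occurrence is at most the product of the probabilities \cite{vdb}. The stages therefore factor, and the two alternatives at stage $l$ sum to $Q_{W_l}$.

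\smallskip\noindent\emph{Step 2: One vertex.}
If $W$ is a single vertex of degree $D$, then $Q_W$ has total mass at most $a$.

A journey in $W$ is a chain of overlapping stays of distinct nodes. Fix its first and last stays. Interpolate linearly between the cloud and a Poisson process of single stays with the same mean measure, each belonging to a separate node. A trajectory is pivotal for the existence of a chain only if one of its stays is pivotal alone. By the Margulis--Russo formula, making the stays independent can only increase the probability of a chain; compare \cite{mcd}.

Independent stays form an $M/M/\infty$ queue with load $\eta$, started with $1+\mathrm{Poisson}(\eta)$ customers. A busy period started by one customer has $e^\eta$ departures on average. Lowering the queue by one from a higher level needs no more, since departures are then more likely at each transition. So the mean number of departures until the queue empties is at most $(1+\eta)e^\eta$. A fraction $1/D$ of them use the given edge.

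\smallskip\noindent\emph{Step 3: Doubling the time.}
For $j<h$, let $Q_j$ be the measure for a subtree of height $j$, started at its top vertex and left toward its parent. Let $Q$ be the measure of Step 2 for the independent stays. A journey in a subtree alternates between the top vertex and the $d$ child subtrees. Thus
\begin{equation}\label{eq:rec}
Q_{j+1}\le\sum_{m\ge0}d^m\,Q^{*(m+1)}*Q_j^{*m}.
\end{equation}
Put $\Phi(u)=a/(1-dau)$ and $r=2a<1$. From $4da^2<1$, we get $\Phi(r)<r$ and $\Phi'(r)<1$.

Suppose $Q_j[0,t]\le r$. On $[0,2t]$, split $Q_j$ into its part on $[0,t]$ and a \emph{late} part on $(t,2t]$. By \eqref{eq:sat}, the late part has mass at most $2(1+\eta)t$.

In \eqref{eq:rec}, terms with two or more late factors vanish on $[0,2t]$. Terms with none have total mass at most $\Phi(r)$. Terms with one are again supported beyond $t$, and their mass is at most $\Phi'(r)$ times the previous late mass. Iterating this decomposition,
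\[
Q_{j+i}[0,2t]\le\Phi(r)+2(1+\eta)t\,\Phi'(r)^i .
\]
This is at most $r$ for all $i\ge C\ln(2+t)$. By \eqref{eq:sat}, we may start from $t=r/(1+\eta)$ at every height. Repeated doubling gives
\begin{equation}\label{eq:Q}
Q_j[0,t]\le r\qquad\text{for } C\ln^2(2+t)\le j<h .
\end{equation}

\noindent\emph{Step 4: The age.}
Let $J=\lfloor h/3\rfloor$ and $t=e^{c\sqrt h}$, with $c$ so small that \eqref{eq:Q} holds for $j\ge J$. Let $x$ have height at most $J$. To leave the subtree of height $2J$ that contains $x$, a journey must successively leave those of heights $J,J+1,\dots,2J$. By Step 1, \eqref{eq:sat} and \eqref{eq:Q}, this happens by time $t$ with probability at most $(1+\eta)t\,r^J=o(1)$.

That subtree has $\mathcal{O}(N^{2/3})$ vertices. The probability that some node receives a push inside it by time $t$ is $\mathcal{O}(tN^{-1/3})=o(1)$. Hence $\P(T>t)=1-o(1)$, and $\tilde v(x)\ge\lambda_et/2$. A fraction $1-o(1)$ of the locations have height at most $J$, so Theorem~\ref{thm:tree} follows. \hfill$\square$

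\end{document}
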